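# DASSO in the worst case: the number of steps in the Dantzig selector path

Claude

*Autonomous unpublished manuscript*

**Summary.** The DASSO algorithm computes the Dantzig selector path, and in practice its cost is similar to that of computing the lasso path by LARS. We determine how far this similarity can fail. For $p$ standardized predictors of rank $r\ge3$, with $p\ge 4r$, the worst case number of steps in the Dantzig selector path lies between $\{p/(2r)\}^{r-1}$ and $8(44p/r)^{r-1}$. At fixed rank its order is therefore exactly $p^{r-1}$, whereas the lasso never needs more than $O(p^{\lfloor r/2\rfloor})$ steps. The lower bound is attained on data for which the whole lasso path has three steps. For fixed $r\ge5$ and large $p$ we also construct data on which the Dantzig selector fit swings back and forth, by a fixed fraction of the norm of the response, at least a constant multiple of $p^{r-2}$ times. The lasso again takes three steps. All of our examples have highly correlated predictors.

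*Keywords:* Dantzig selector; DASSO; Lasso; Parametric linear programming; Upper bound theorem

## 1. Introduction

Suppose that a response $Y\in\mathbb R^n$ is to be regressed on the columns of $X=(x_1,\dots,x_p)$, where $p$ may be much larger than $n$. The lasso (Tibshirani, 1996) estimates the coefficients by a minimizer $\hat\beta_{\rm L}(\lambda)$ of
$$\tfrac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$
The Dantzig selector $\hat\beta_{\rm D}(\lambda)$ of Candes and Tao (2007) instead solves
$$\min\|\beta\|_1\quad\text{subject to}\quad\|X^T(Y-X\beta)\|_\infty\le\lambda. \tag{1}$$

Both estimators have piecewise linear paths. LARS (Efron *et al.*, 2004) follows the first, and the DASSO algorithm of James *et al.* (2009) follows the second. Other path algorithms for problem (1) were given by Asif (2008), Pang *et al.* (2017) and Brauer *et al.* (2018).

A DASSO step costs about as much as a LARS step, so the comparison depends on how many steps are taken. James *et al.* (2009) reported that DASSO typically takes of the order of $\min(n,p)$ steps, and they gave conditions under which the two paths coincide. They also observed that the Dantzig selector path tends to be the rougher of the two. Meinshausen *et al.* (2007) saw the same effect, and Efron *et al.* (2007) inferred from an example that a path algorithm would need many more steps than LARS.

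Exponentially long paths are known in related problems. Goldfarb (1994) constructed them for parametric linear programs, Gärtner *et al.* (2012) for the support vector machine and Mairal and Yu (2012) for the lasso. In those examples the dimension grows with the size of the problem. In a fixed dimension $r$, the upper bound theorem (McMullen, 1970) limits a polytope with $O(p)$ facets to $O(p^{\lfloor r/2\rfloor})$ faces. Amenta and Ziegler (1999) showed that a parametric linear program can attain this order, and Shewchuk (2004) proved the analogous result for a line crossing a Delaunay triangulation. The same bound controls the lasso. A step of DASSO, however, is described by two index sets, the active constraints and the non-zero coefficients, and counting such pairs gives only $O(p^{2r})$. We know of no earlier sharp bound for the Dantzig selector.

We prove that the correct order is $p^{r-1}$ for every $r\ge3$. For odd $r$ this is the square of the bound for the lasso. Moreover, the worst case occurs on data where the lasso takes three steps, so the cost of DASSO cannot be bounded by any function of the number of LARS steps. For example, with $n=10$ standardized observations the lasso takes $O(p^4)$ steps on every data set, whereas the Dantzig selector can need of the order of $p^8$ steps when the lasso needs three. We then show that the roughness of the path can be large on the scale of the response, so that it survives approximation.

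Section 2 gives the bounds on the number of steps and Section 3 treats the fitted values. Section 4 describes the construction, and Section 5 discusses its limitations. Proofs are in the appendices.

## 2. The number of steps

Following James *et al.* (2009), we call the data *standardized* if $Y$ and the $x_j$ are centred and $\|x_j\|_2=1$ for all $j$. Write $r$ for the rank of $X$. Both estimators depend on the data only through $X^TX$ and $X^TY$. We may therefore project $Y$ onto the column space and identify that space with $\mathbb R^r$. Conversely, a response and unit columns in $\mathbb R^r$ give standardized data for any $n\ge r+1$, through an isometry into the centred vectors.

### 2.1. Steps and duality

Let $\lambda_{\max}=\|X^TY\|_\infty$. A *step* of a path is an interval of $\lambda$ on which the path is affine and no coefficient changes sign. Let $N_{\rm D}$ be the least number of steps in a continuous path of solutions to problem (1) on $[0,\lambda_{\max}]$. Define $N_{\rm L}$ in the same way for the lasso, which at $\lambda=0$ is taken to be a least squares solution of minimal $L_1$-norm.

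DASSO ends each move when a coefficient reaches zero, if not earlier. Hence it takes at least $N_{\rm D}$ steps whenever it returns a solution path, however ties are broken. When the solutions are unique, $N_{\rm D}$ is the number of maximal steps in the only path there is.

Let $V(\lambda)$ be the optimal value of problem (1). It is convex and piecewise linear, and
$$N_{\rm D}=\text{the number of linear pieces of }V\text{ on }[0,\lambda_{\max}]. \tag{2}$$
Indeed, $V$ is affine on each step. In the other direction, interpolating between solutions at the ends of a linear piece gives feasible points of norm at most $V$. These points are optimal, and their norm is affine in $\lambda$, so no coefficient changes sign.

Let $K$ be the convex hull of $\pm x_1,\dots,\pm x_p$. Its gauge is $\|\theta\|_K=\min\{\|u\|_1:Xu=\theta\}$ and its polar is $K^\circ=\{\theta\in\mathbb R^r:\|X^T\theta\|_\infty\le1\}$. Linear programming duality gives
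$$V(\lambda)=\max_{u:\,Xu\in K^\circ}\,(Y^TXu-\lambda\|u\|_1)=\max_{\theta\in K^\circ}\,(Y^T\theta-\lambda\|\theta\|_K). \tag{3}$$
The corresponding fact for the lasso (see Tibshirani and Taylor (2012)) is that, for $\lambda>0$,
$$\{Y-X\hat\beta_{\rm L}(\lambda)\}/\lambda\ \text{ is the Euclidean projection of }Y/\lambda\text{ onto }K^\circ. \tag{4}$$
Thus the lasso changes direction only when one point moves to a new face of $K^\circ$. In equation (3) the faces of $K^\circ$ and the faces of $K$ both matter.

### 2.2. Upper and lower bounds

**Theorem 1.** For any response and any design of rank $r\ge1$,
$$N_{\rm L}\le2^{r+1}\binom{2p}{\lfloor r/2\rfloor},\qquad N_{\rm D}\le2^{r+2}\binom{2p}{\lfloor r/2\rfloor}\binom{2p}{\lfloor (r-1)/2\rfloor}.$$
In particular, $N_{\rm D}\le 8(44p/r)^{r-1}$ when $r\ge3$.

The lasso bound is a routine consequence of property (4) and is included for comparison. Our main result is that the exponent in the Dantzig selector bound cannot be lowered, even when the lasso path is almost trivial.

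**Theorem 2.** Let $r\ge3$, $p\ge4r$ and $n\ge r+1$. There are standardized data of rank $r$, with $Y$ a linear combination of three columns, for which
$$N_{\rm L}=3\qquad\text{and}\qquad N_{\rm D}\ge\Big(\frac p{2r}\Big)^{r-1}.$$

Taking $p=4r$ gives exponentially many steps against three. Fixing $n$, and recalling that centring forces $r\le n-1$, gives the following result.

**Corollary 1.** For fixed $n\ge4$ and $p\to\infty$, the maximum of $N_{\rm D}$ over standardized data is of exact order $p^{n-2}$. The order is the same if the maximum is restricted to data with $N_{\rm L}=3$.

Three is the smallest number of LARS steps for which this can happen. Let $X_{\rm L}$ hold the active lasso columns, multiplied by the signs of their coefficients, and suppose that it has full column rank. Theorem 2 of James *et al.* (2009) shows that the lasso solves problem (1) if $u=(X_{\rm L}^TX_{\rm L})^{-1}\mathbf 1$ is non-negative and $X_{\rm L}u\in K^\circ$. Suppose that LARS finishes in at most two steps, adding one variable at each. For one or two unit columns, $u$ is positive. In the first step $X_{\rm L}u$ is a unit vector, and in the last it is the residual divided by $\lambda$. Both lie in $K^\circ$, so the lasso solves problem (1) throughout.

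The long path in theorem 2 is not caused by ties. For $\lambda>0$ problem (1) is strictly feasible and has a coercive objective, so $V(\lambda)$ is continuous in the data. Each break point of $V$ therefore survives sufficiently small perturbations of $X$ and $Y$, and so does the lower bound. This covers the jitter that James *et al.* (2009) recommend for enforcing their one at a time condition.

## 3. Roughness of the fitted values

A path with many steps could still be close to a simple curve. For the lasso fit this is always so. Projection onto $K^\circ$ is non-expansive and fixes the origin, so property (4) gives
$$\|X\hat\beta_{\rm L}(\lambda)-X\hat\beta_{\rm L}(\lambda')\|_2\le2(1-\lambda'/\lambda)\|Y\|_2,\qquad0<\lambda'<\lambda. \tag{5}$$
The Dantzig selector satisfies no comparable bound.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $r\ge5$, $p\ge8r$, $n\ge r+1$ and $0<\Delta<1$. There are standardized data of rank $r$ with $N_{\rm L}=3$, a unit vector $e$ and tuning parameters
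$$\lambda_1>\dots>\lambda_R\ge(1-\Delta)\lambda_1,\qquad R\ge\Big(\frac p{4r}\Big)^{r-2}-1,$$
such that every Dantzig selector solution satisfies
$$(-1)^l\,e^TX\hat\beta_{\rm D}(\lambda_l)\ge c\|Y\|_2,\qquad l=1,\dots,R.$$

By inequality (5), any two lasso fits in this range of $\lambda$ are within $2\Delta\|Y\|_2$ of each other. By contrast, consider a continuous piecewise linear curve whose distance from a Dantzig selector fit is less than $c\|Y\|_2$ at every $\lambda$. Its component along $e$ alternates in sign, so it has at least $R-1$ pieces. Allowing a fixed small error thus saves at most one power of $p$ in the worst case.

## 4. The construction

We begin with six predictors on which the two methods use different variables. Three of the six, which the lasso ignores, are then replaced by tight clusters. The fine structure of the clusters encodes a linear program with many break points.

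### 4.1. Six predictors

Table 1 lists six planar *sites*, which will become predictors, and five *probes*, which will become the response, residuals and a dual vector.

**Table 1.** Squared distances from probes (rows) to sites (columns), with row minima in bold

| | $x_1=(-1,4)$ | $x_2=(15,4)$ | $x_3=(-4,1)$ | $a_+=(19,0)$ | $a_-=(-19,0)$ | $b=(0,5)$ |
|---|---|---|---|---|---|---|
| $Y=\eta_1=(0,3)$ | **2** | 226 | 20 | 370 | 370 | 4 |
| $\eta_2=(7,-4)$ | **128** | **128** | 146 | 160 | 692 | 130 |
| $\eta_3=(7,-7)$ | **185** | **185** | **185** | 193 | 725 | 193 |
| $\theta_0=(7,0)$ | 80 | 80 | 122 | 144 | 676 | **74** |
| $\rho=(0,-200)$ | 41617 | 41841 | 40417 | **40361** | **40361** | 42025 |

In Appendix B we move this configuration to a small cap of the unit sphere in $\mathbb R^3$, where nearest means most correlated. We keep the same names. The sites and $Y$ become unit vectors, and all inner products are positive. Each of $\eta_1,\eta_2,\eta_3,\theta_0,\rho$ is scaled to have inner product 1 with its bold sites and less than 1 with the others. In addition,
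$$Y=\beta_0b+\lambda_0\rho\quad\text{with }\beta_0,\lambda_0>0,\qquad\theta_0\text{ is a positive combination of }a_+,a_-. \tag{6}$$

Regard $\mathbb R^3$ as a subspace of $\mathbb R^r$. Our designs consist of $x_1,x_2,x_3$ and non-empty families of unit vectors $a_i$, $i\in I$, and $b_j$, $j\in J$. Write $\theta(u)=\sum_iu_ia_i$ and consider the reduced dual problem
$$\max\sum_{i\in I}u_i(a_i^TY-\lambda)\quad\text{subject to}\quad u\ge0,\qquad b_j^T\theta(u)\le1\quad(j\in J). \tag{7}$$

**Lemma 1.** There is an absolute constant $\gamma>0$ such that the following statements hold whenever each $a_i$ is within $\gamma$ of $a_+$ or $a_-$, and each $b_j$ is within $\gamma$ of $b$.

(a) The lasso path has three steps, in which $x_1$, $x_2$ and $x_3$ enter in turn.

(b) Let $|\lambda-\lambda_0|\le\gamma$, and let $u$ solve problem (7) with $\|\theta(u)-\theta_0\|_2\le\gamma$. Then $-\sum_iu_i$ is a subgradient of $V$ at $\lambda$, and it is less than $-1$. Every Dantzig selector solution at $\lambda$ is non-negative, has $L_1$-norm at least $\beta_0/2$ and uses only columns $b_j$ with $b_j^T\theta(u)=1$.

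So the $a_i$ supply the active constraints and the $b_j$ supply the non-zero coefficients. LARS cannot separate these two roles.

### 4.2. A program with many break points

Split the index sets into non-empty parts, $I=I_+\cup I_-$ and $J=J_+\cup J_-$. Let $\Pi$ be the set of vectors $\pi\ge0$, indexed by $I$, that sum to 1 on each of $I_+$ and $I_-$. Given vectors $v_i,w_j\in\mathbb R^d$ and numbers $f_i,g_j$, put
$$y=\sum_i\pi_iv_i,\qquad H_\sigma(y)=\max_{j\in J_\sigma}(g_j+w_j^Ty),\quad\sigma=\pm .$$
For a real parameter $\tau$, consider minimizing over $\Pi$ the function
$$G(\tau,\pi)=\tau y_1+H_+(y)+H_-(y)+\sum_if_i\pi_i. \tag{8}$$

**Lemma 2.** Let $d,q\ge2$ be integers and $N=q^{d+1}$. There is a program (8) with $|I|+|J|=(d+1)(q+1)+1$, whose $v_i$ span $\mathbb R^d$, with the following property. There are compact intervals $\mathcal T_1>\dots>\mathcal T_{N-1}$ of positive length, and numbers $\xi_i$ that vanish on one of $I_+$ and $I_-$, such that every minimizer at any $\tau\in\mathcal T_l$ satisfies
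$$|y_1-l/N|<1/(3N),\qquad(-1)^l\sum_i\xi_i\pi_i>0. \tag{9}$$

The proof composes a sawtooth function with itself, each composition multiplying the number of pieces by $q$. This is the mechanism behind the examples of Klee and Minty (1972), Goldfarb (1994) and Amenta and Ziegler (1999). We also use a stretching map similar to that of Gärtner *et al.* (2012).

Each composition normally costs two dimensions, which explains the exponent $\lfloor r/2\rfloor$ in earlier work. The additional idea here is to use the same $d$ dimensions twice. Half of the compositions are carried by the $w_j$, and the other half by the $v_i$ on a much larger scale, so that the two halves interact through a single co-ordinate.

### 4.3. Turning the program into a design

Let $n_0\in\mathbb R^3$ be a unit vector orthogonal to $b$ and $\theta_0$, and put $b_\pm=b\cos\alpha\pm n_0\sin\alpha$. Fix $\alpha>0$ so small that
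$$\|b_\pm-b\|_2\le\gamma/4,\qquad\|\theta_0/\cos^2\alpha-\theta_0\|_2\le\gamma/4. \tag{10}$$

**Lemma 3.** Fix a program (8) and a compact set of values of $\tau$. For small $\varepsilon>0$ there are unit vectors in $\mathbb R^{d+2}$,
$$a_i=a_\sigma+O(\varepsilon)\quad(i\in I_\sigma),\qquad b_j=b_\sigma+O(\varepsilon)\quad(j\in J_\sigma),$$
with the following property. Every solution of problem (7) at $\lambda=\lambda_0+\varepsilon\tau$ has the form $u_i=m_\sigma\pi_i$ for $i\in I_\sigma$, where $m_\pm>0$, $\pi\in\Pi$ and, uniformly in $\tau$,
$$G(\tau,\pi)\le\min_\Pi G(\tau,\cdot)+O(\varepsilon),\qquad\theta(u)=\frac{\theta_0}{\cos\alpha}+O(\varepsilon),\qquad\sum_iu_i=\kappa+\varepsilon y_1+O(\varepsilon^2).$$
Here $\kappa$ is a constant.

By lemmas 1 and 3, the different values of $y_1$ in lemma 2 become different slopes of $V$. With $d=r-2$ this gives theorem 2 for $r\ge4$. Rank 3 requires a short separate argument. Both cases are completed in Appendix E.

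## 5. Discussion

The favourable comparison of DASSO with LARS cannot be extended to a worst case guarantee. The freedom to choose the active constraints separately from the non-zero coefficients roughly doubles the exponent in the bound on the number of steps. Since $N_{\rm D}$ is a property of the data, the lower bound applies to every algorithm that lists the steps of the path.

Our designs are highly collinear and have structure on very fine scales. They do not contradict the typical behaviour reported by James *et al.* (2009), and we make no claim about noise of a realistic size.

Two gaps remain. When $r$ is proportional to $p$, theorems 1 and 2 do not identify the base of the exponential growth. At fixed rank $r\ge5$, theorems 1 and 3 place the largest number of swings between orders $p^{r-2}$ and $p^{r-1}$.

## Appendix A: Proof of theorem 1

Put $U_k=2\binom{2p}{\lfloor k/2\rfloor}$, which is non-decreasing for $k\le r\le p$. We use two consequences of the upper bound theorem. A $k$-dimensional polytope with at most $2p$ facets has at most $U_k$ vertices (McMullen, 1970). A triangulated $(r-1)$-sphere with at most $2p$ vertices has at most $U_r$ maximal simplices (Stanley, 1975).

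Triangulate the boundary of $K$ without adding vertices. The cones over the simplices cover $\mathbb R^r$, and $\|\cdot\|_K$ is linear on each. By equation (3), $V$ is the maximum of the affine functions $Y^T\theta-\lambda\|\theta\|_K$, where $\theta$ ranges over the vertices of the polytopes $K^\circ\cap{\rm cone}(F)$ and $F$ ranges over the simplices. The vertex $\theta=0$ contributes no piece below $\lambda_{\max}$.

A non-zero vertex $\theta$ lies in the relative interior of ${\rm cone}(F')$ for some face $F'$ of $F$, with $k$ vertices say. Near $\theta$ this cone coincides with its linear span. Hence $\theta$ is a vertex of $K^\circ\cap{\rm span}(F')$, which is a $k$-dimensional polytope with at most $2p$ facets.

If $k=r$, then $\theta$ is a vertex of $K^\circ$, and there are at most $U_r$ of these in all. There are at most $(2^r-2)U_r$ simplices with $k<r$, and each contributes at most $U_{r-1}$ vertices. By equation (2), $N_{\rm D}\le2^rU_rU_{r-1}$, as claimed.

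For $r\ge3$, both $\lfloor r/2\rfloor$ and $\lfloor(r-1)/2\rfloor$ are at least $r/4$, and their sum is $r-1$. The inequality $\binom{2p}k\le(2{\rm e}p/k)^k$ then gives $N_{\rm D}\le8(16{\rm e}p/r)^{r-1}\le8(44p/r)^{r-1}$.

For the lasso, the points that project onto the relative interior of a given face of $K^\circ$ form a convex set. By property (4), each face therefore corresponds to a single interval of $\lambda$. On the closure of this interval the fit is affine in $\lambda$ and lies in the normal cone of the face, where $\|\cdot\|_K$ is linear. Interpolating between solutions at the end points gives one step. Finally, $K^\circ$ has as many proper faces as $K$, and so at most $2^rU_r$. ∎

## Appendix B: The six predictors and the proof of lemma 1

### B.1. Passing to the sphere

The planar points in Table 1 satisfy
$$Y=\frac{7x_1+\eta_2}8=\frac{157x_1+3x_2+16\eta_3}{176}=\frac{13x_1+3x_2+8x_3}{24}.$$
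Also, $Y$ lies strictly between $b$ and $\rho$, and $\theta_0$ lies strictly between $a_+$ and $a_-$.

Lift a planar point $P$ to the unit vector in the direction $(\delta P,1)$. Positive convex combinations become positive linear combinations, and non-collinear triples become linearly independent. The lifts of $P$ and $P'$ have inner product
$$1-\tfrac12\delta^2\|P-P'\|_2^2+O(\delta^4).$$
For small $\delta$, all inner products are therefore positive and all strict comparisons within rows of the table are preserved.

By symmetry, $a_+$ and $a_-$ remain exactly equidistant from $\rho$, and also from $b$. The other ties must be restored. The planar points whose lifts are equidistant from two lifted sites form a line, which tends to the perpendicular bisector of the sites as $\delta\to0$. We can thus move $\eta_2$ by $o(1)$ along the line through $x_1$ and $Y$, and move $\eta_3$ by $o(1)$, so that their ties are exact. The three representations of $Y$ keep positive coefficients.

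Fix a small $\delta$ and scale the probes as in Section 4.1. We obtain expression (6) and
$$Y=\ell_1\eta_1=c_{21}x_1+\ell_2\eta_2=c_{31}x_1+c_{32}x_2+\ell_3\eta_3=c_{41}x_1+c_{42}x_2+c_{43}x_3, \tag{11}$$
with all coefficients positive. We record three further facts.

(i) The triples $(x_1,x_2,x_3)$, $(a_+,a_-,b)$ and $(a_\sigma,b,\rho)$, for $\sigma=\pm$, are linearly independent.

(ii) $\|\theta_0\|_2>1$, because $\theta_0^Tb=1$ and $\theta_0\ne b$.

(iii) $\rho^T\theta_0>\rho^Tb$. This follows from fact (ii) and the planar squared distances from $\rho$, which are 40049 to $\theta_0$ and 42025 to $b$.

### B.2. Proof of lemma 1

(a) For small $\gamma$, each $\eta_k$ has inner product in $(0,1)$ with every $a_i$ and $b_j$. The four representations (11) then satisfy the lasso optimality conditions at $\lambda=\ell_1,\ell_2,\ell_3,0$.

Interpolate the coefficients, the residual and $\lambda$ between representations $k$ and $k+1$. The coefficients are non-negative and supported on $x_1,\dots,x_k$. The residual has inner product $\lambda$ with these columns and inner product in $[0,\lambda]$ with all others. So all the interpolants are lasso solutions.

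For $\lambda>0$ the $a_i$ and $b_j$ have inner product strictly less than $\lambda$ with the residual, so the solution is unique by fact (i). The interpolated coefficient curve does not intersect itself, and hence $\lambda$ is monotone along it. Its three segments have different supports, so $N_{\rm L}=3$.

(b) The implied constants below are absolute. Since $\rho^Ta_i=1+O(\gamma)$, we have $\sum_iu_i=\rho^T\theta_0+O(\gamma)$. By expression (6), the value of problem (7) is
$$W=Y^T\theta_0-\lambda_0\rho^T\theta_0+O(\gamma)=\beta_0+O(\gamma).$$
By duality there are $\beta_j\ge0$, $j\in J$, with sum $W$, whose residual $Y-\sum_j\beta_jb_j$ has inner product at most $\lambda$ with each $a_i$. This residual equals $\lambda_0\rho+O(\gamma)$. For small $\gamma$ its inner products with all columns are positive, and those with the $x_k$ and $b_j$ are less than $\lambda$. Thus $V(\lambda)\le W$.

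Similarly, $\theta(u)$ has inner products in $(0,1)$ with the $x_k$ and $a_i$, and in $(0,1]$ with the $b_j$. So $u$ is feasible in equation (3), and
$$V(\lambda')\ge W-(\lambda'-\lambda)\sum_iu_i\qquad\text{for all }\lambda'\ge0 .$$
Hence $V(\lambda)=W\ge\beta_0/2$, and $-\sum_iu_i$ is a subgradient. By fact (ii), $\sum_iu_i\ge\|\theta(u)\|_2>1$.

Finally, any solution $\hat\beta$ satisfies $W=\|\hat\beta\|_1\ge\theta(u)^TX\hat\beta\ge W$. Equality forces the stated signs and support. ∎

## Appendix C: Proof of lemma 2

### C.1. A chain of sawtooth functions

Let $\chi_j\in\{0,1\}$ be the parity of $j$. Define $C$ and $S$ by linear interpolation of
$$C(j/q)=j^2,\qquad S(j/q)=\chi_j,\qquad j=0,\dots,q,$$
continuing the end pieces to all of $\mathbb R$. At each interior grid point the slope of $C$ jumps by $2q$ and that of $S$ by $\pm2q$. So $C-S$ and $C+S$ are convex, and listing their pieces gives
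$$\varphi(z,o):=C(z)+|o-S(z)|=\max_{0\le j\le q}\{2qjz-j^2+(-1)^j(o-\chi_j)\}. \tag{12}$$
The function $\varphi$ is convex and $\varphi(j/q,\chi_j)=j^2$. Any probability vector $(\pi_j)$ on $\{0,\dots,q\}$ therefore satisfies
$$\sum_j\pi_jj^2\ge\varphi\Big(\sum_j\pi_jj/q,\ \sum_j\pi_j\chi_j\Big). \tag{13}$$
If it is supported on two adjacent integers, equality holds and the second argument is $S$ of the first.

Put $\omega=1/(5q^2)$ and
$$\Psi(t)=\sum_{k=1}^{d+1}\omega^k\varphi(t_{k-1},t_k),\qquad t=(t_0,\dots,t_{d+1})\in\mathbb R^{d+2}.$$
We call the $k$th term *link* $k$. Define $F_0=0$ and $F_k=C+\omega F_{k-1}\circ S$. The Lipschitz constants of $C$ and $S$ are at most $2q^2$ and $q$, so by induction that of $F_k$ is at most $4q^2$. Because $4q^2\omega<1$,
$$\min_o\{\varphi(z,o)+\omega F_{k-1}(o)\}=F_k(z),$$
with unique minimizer $o=S(z)$. Thus each $F_k$ is convex. For fixed $t_0$ the minimum of $\Psi$ is $\omega F_{d+1}(t_0)$, attained only at the iterates $t_k=S^k(t_0)$.

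The function $F_k$ has a break point at every $l/q^k$ in $(0,1)$. Away from the grid points $j/q$, it is inherited from $F_{k-1}$. At a grid point the slope of $C$ jumps by $2q$, whereas the slopes of $\omega F_{k-1}\circ S$ are less than $q$ in absolute value.

For $0<l<N$, choose $-\tau_l$ strictly between the one-sided derivatives of $\omega F_{d+1}$ at $l/N$. Then $\tau_1>\dots>\tau_{N-1}$, and
$$\tau_lt_0+\Psi(t)\ \text{ has the unique minimizer }\ t_k=S^k(l/N). \tag{14}$$
For $k\ge1$, the map $S$ sends $l/q^k\in[0,1]$ to a fraction with denominator $q^{k-1}$ whose numerator has the parity of $l$. So this minimizer has $t_{d+1}=\chi_l$.

### C.2. Fitting the chain into $d$ dimensions

Let $h=\lfloor(d+1)/2\rfloor$. Partition $\{1,\dots,h\}$ into $\mathcal K_+,\mathcal K_-$ and $\{h+1,\dots,d+1\}$ into $\mathcal L_+,\mathcal L_-$ as follows.

* If $d$ is even, take $\mathcal K_-=\emptyset$ and $\mathcal L_-=\{d+1\}$.
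* If $d$ is odd, take $\mathcal K_-=\{h\}$ and $\mathcal L_-=\emptyset$.

Since $d\ge2$, both $\mathcal K_+$ and $\mathcal L_+$ are non-empty.

*The first $h$ links.* Let $y=(t_0,\dots,t_h,\zeta)$, where $\zeta\in\mathbb R^h$ sums to zero on each $\mathcal K_\sigma$. For either parity this space has dimension $d$. Identify it with $\mathbb R^d$ so that $t_0,\dots,t_h$ are the first co-ordinates; in particular $y_1=t_0$. Define
$$H_\sigma(y)=|\mathcal K_\sigma|\max_{k\in\mathcal K_\sigma}\{\omega^k\varphi(t_{k-1},t_k)+\zeta_k\}.$$
By equation (12), this is a maximum of $|\mathcal K_\sigma|(q+1)$ affine functions. If $\mathcal K_-$ is empty, let $H_-$ be the single affine function 0. A maximum is at least an average, so
$$H_+(y)+H_-(y)\ge\sum_{k\le h}\omega^k\varphi(t_{k-1},t_k). \tag{15}$$
For any $t_0,\dots,t_h$, equality holds for the $\zeta$ that equalizes the terms within each group.

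*The remaining links.* Let $I_\sigma=\mathcal L_\sigma\times\{0,\dots,q\}$. If $\mathcal L_-$ is empty, let $I_-$ be a single index with $v_i=0$ and $f_i=0$. For $k\in\mathcal L_\sigma$ write $\pi^k_j=|\mathcal L_\sigma|\pi_{(k,j)}$ and
$$n_k=\sum_j\pi_j^k,\qquad z_k=\sum_j\pi^k_jj/q,\qquad o_k=\sum_j\pi_j^k\chi_j .$$
Choose the $f_i$ so that $\sum_if_i\pi_i=\sum_{k>h}\omega^k\sum_j\pi^k_jj^2$. Let $Z(\pi)$ be the linear map with co-ordinates
$$z_{h+1};\qquad z_{k+1}-o_k\quad(h<k\le d);\qquad n_{k+1}-n_k\quad(k,k+1\in\mathcal L_+).$$
There are $(d+1-h)+|\mathcal L_+|-1=d$ of these. Write $e_1$ for the first unit vector. For $\pi\in\Pi$, the equation $Z(\pi)=ze_1$ says that each $\pi^k$ is a probability vector, that $z_{h+1}=z$ and that $z_{k+1}=o_k$ along the chain.

If $0<z<1$, then $ze_1$ is an interior point of $Z(\Pi)$. To see this, note first that it is the image of a strictly positive $\pi$, which can be chosen one link at a time. Second, $Z$ maps the affine hull of $\Pi$ onto $\mathbb R^d$, since we can prescribe the $n_k$ and then the $z_k$ in order.

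*Joining the two parts.* For $\nu>0$ let $E_\nu y=(t_h,\nu y')$, where $y'$ lists the other $d-1$ co-ordinates of $y$. Define the $v_i$ by
$$y=\sum_i\pi_iv_i=E_\nu^{-1}Z(\pi).$$
They span $\mathbb R^d$, and $|I|+|J|=(d+1)(q+1)+1$.

### C.3. The limit as $\nu\to0$

Fix $l$, put $\tau=\tau_l$ and let $G^*$ be the minimum value in statement (14).

We first show that $\limsup\min_\Pi G\le G^*$. Take $t_0$ near $l/N$ but not a multiple of $1/N$, and set $t_k=S^k(t_0)$. Then $0<t_h<1$. Choose $\zeta$ to give equality in inequality (15), which fixes $y$. Choose $\pi^\circ\in\Pi$ so that each $\pi^k$ is a probability vector on two adjacent integers with $z_k=t_{k-1}$. Then $Z(\pi^\circ)=t_he_1$.

For small $\nu$ there is a $\pi'\in\Pi$ with $Z(\pi')=(t_h,\sqrt\nu\,y')$. The point $\pi=(1-\sqrt\nu)\pi^\circ+\sqrt\nu\,\pi'$ satisfies $Z(\pi)=E_\nu y$. By the equality case of inequality (13), $G(\tau,\pi)\to\tau t_0+\Psi(t)$. Letting $t_0\to l/N$ proves the claim.

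Now take minimizers $\pi$ along any sequence $\nu\to0$. Read $t_0,\dots,t_h$ from $y$, and put $t_k=o_k$ for $k>h$. The numbers $t_h=z_{h+1},t_{h+1},\dots,t_{d+1}$ are bounded because $\Pi$ is bounded. By inequality (15) and the claim, $\tau t_0+\Psi(t)$ is bounded above. A convex function on $\mathbb R^{d+2}$ with a unique minimizer has bounded sublevel sets, so $t$ is bounded. The bound on $G$ then bounds each $\zeta_k$ above, and the zero sum conditions bound it below.

Thus $y$ is bounded and $Z(\pi)=t_he_1+O(\nu)$. At any limit point of $(\pi,y)$, each $\pi^k$ is a probability vector with $z_k=t_{k-1}$. Inequalities (13) and (15) give $\tau t_0+\Psi(t)\le G^*$ there. By statement (14), $y_1\to l/N$ and $o_{d+1}\to\chi_l$.

Choose $\xi$, supported on the set $I_\sigma$ that carries link $d+1$, so that $\sum_i\xi_i\pi_i=1-2o_{d+1}$ on $\Pi$. For a sufficiently small fixed $\nu$, inequalities (9) hold for every minimizer at every $\tau_l$. They are strict, $G$ is continuous and $\Pi$ is compact, so they persist on an interval $\mathcal T_l$ about $\tau_l$. ∎

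## Appendix D: Proof of lemma 3

Put $\beta_*=\beta_0/(2\cos\alpha)$ and $\theta_*=\theta_0/\cos\alpha$. By expression (6),
$$Y=\beta_*(b_++b_-)+\lambda_0\rho,\qquad b_\pm^T\theta_*=1,\qquad\theta_*=\mu_+a_++\mu_-a_-\quad\text{with }\mu_\pm>0 .$$

The $2\times2$ matrix $M=(b_\sigma^Ta_{\sigma'})$ is invertible. Indeed, a vector in ${\rm span}(a_+,a_-)$ that is orthogonal to $n_0$ also lies in ${\rm span}(b,\theta_0)$. By fact (i) it is a multiple of $\theta_0$, and if it is orthogonal to $b$ as well then it is zero.

Hence there are $\kappa_\pm$ for which $\rho-\kappa_+b_+-\kappa_-b_-$ is orthogonal to $a_+$ and $a_-$. This vector is not zero, because $\theta_0-b$ is orthogonal to $b_\pm$ but, by fact (iii), not to $\rho$. Take it as the first row of a $d\times(d+2)$ matrix $Q$ with kernel ${\rm span}(a_+,a_-)$. Put $\kappa=\kappa_++\kappa_-$.

### D.1. The columns

For $i\in I_\sigma$ impose the $d+1$ independent linear conditions
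$$Qa_i=\varepsilon v_i/\mu_\sigma,\qquad\rho^Ta_i=1-\varepsilon^2f_i/(\lambda_0\mu_\sigma).$$
At $\varepsilon=0$ they define the line through $a_+$ and $a_-$, which crosses the unit sphere transversally. So they have a unit solution $a_i=a_\sigma+O(\varepsilon)$.

For $j\in J_\sigma$ put
$$b_j=(1+\varepsilon^2g_j/\beta_*)b_\sigma+(\varepsilon/\beta_*)Q^Tw_j+\psi_j(b_{-\sigma}-b_\sigma).$$
By the same transversality argument, some $\psi_j=O(\varepsilon)$ makes $b_j$ a unit vector.

### D.2. Expansion of the reduced problem

Write $u_i=m_\sigma\pi_i$ with $m_\pm\ge0$ and $\pi\in\Pi$. The products $a_i^Tb_j$ are bounded below by a positive constant, so feasible $m$ are bounded. All estimates below are uniform in $\pi$, $\tau$ and bounded $m$.

Let $s_\sigma=1-b_\sigma^T\theta(u)$, and write $|\cdot|$ for the $L_1$-norm on $\mathbb R^2$. We have $\mathbf 1-s=Mm+O(\varepsilon)$ and $M\mu=\mathbf 1$, so $m=\mu+O(\varepsilon+|s|)$. Consequently
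$$\begin{aligned}
Q\theta(u)&=\varepsilon y+O(\varepsilon^2+\varepsilon|s|),\\
\rho^T\theta(u)&=\kappa+\varepsilon y_1+O(\varepsilon^2+|s|),\\
\sum_iu_i&=\rho^T\theta(u)+\frac{\varepsilon^2}{\lambda_0}\sum_if_i\pi_i+O(\varepsilon^3+\varepsilon^2|s|).
\end{aligned} \tag{16}$$
For $j\in J_\sigma$, the definition of $b_j$ now gives
$$\beta_*\{b_j^T\theta(u)-1\}=-\beta_*s_\sigma+\varepsilon^2(g_j+w_j^Ty)+O(\varepsilon^3+\varepsilon|s|).$$
Put $D_\sigma=\beta_*s_\sigma-\varepsilon^2H_\sigma(y)$, so that $|s|=O(\varepsilon^2+|D|)$. Then
$$\beta_*\max_{j\in J_\sigma}\{b_j^T\theta(u)-1\}=-D_\sigma+O(\varepsilon^3+\varepsilon|D|). \tag{17}$$
Since $Y^T\theta(u)=\beta_*(2-s_+-s_-)+\lambda_0\rho^T\theta(u)$, the objective in problem (7) equals
$$2\beta_*-\varepsilon\kappa\tau-\varepsilon^2G(\tau,\pi)-D_+-D_-+O(\varepsilon^3+\varepsilon|D|). \tag{18}$$

If $u$ is feasible, equation (17) implies that $D_++D_-\ge|D|-O(\varepsilon^3+\varepsilon|D|)$. For small $\varepsilon$ its objective is therefore at most
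$$2\beta_*-\varepsilon\kappa\tau-\varepsilon^2G(\tau,\pi)-|D|/2+O(\varepsilon^3). \tag{19}$$

Conversely, let $\pi$ minimize $G(\tau,\cdot)$. The map from $m$ to $s$ is affine with matrix $-M+O(\varepsilon)$. For any constant $A$, we can thus choose $m=\mu+O(\varepsilon)$ so that $D_+=D_-=A\varepsilon^3$. If $A$ is large enough, this point is feasible for small $\varepsilon$, by equation (17). By expression (18) its objective is
$$2\beta_*-\varepsilon\kappa\tau-\varepsilon^2\min_\Pi G+O(\varepsilon^3).$$

Comparison with bound (19) shows that every optimal $u$ has $G(\tau,\pi)\le\min_\Pi G+O(\varepsilon)$ and $|D|=O(\varepsilon^3)$. Hence $|s|=O(\varepsilon^2)$ and $m=\mu+O(\varepsilon)$. In particular, $m_\pm>0$ and $\theta(u)=\theta_*+O(\varepsilon)$. The formula for $\sum_iu_i$ follows from equations (16). ∎

## Appendix E: Proof of theorem 2

It suffices to obtain $N_{\rm L}=3$ and $N_{\rm D}\ge q^{r-1}$ with at most $(r-1)(q+1)+4$ columns, for each integer $q\ge2$. Given $p\ge4r$, take $q=\lfloor(p-4)/(r-1)\rfloor-1$. Since $(p-4)/(r-1)\ge p/r\ge4$, we have $q\ge p/(2r)\ge2$. Repeating a column $b_j$ brings the total to $p$ without changing $V$ or the lasso path.

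### E.1. Rank at least 4

Apply lemma 3 to the program of lemma 2, with $d=r-2$ and $\tau\in\bigcup_l\mathcal T_l$. The design has rank $r$, because the span of $x_1,x_2,x_3$ contains the kernel of $Q$ and the $Qa_i$ span $\mathbb R^d$. For small $\varepsilon$, condition (10) ensures that both parts of lemma 1 apply. In particular, $N_{\rm L}=3$.

By compactness, for small $\varepsilon$ inequalities (9) also hold for the near minimizers $\pi$ in lemma 3, uniformly over $\tau\in\mathcal T_l$. For each $l$ choose $\tau\in\mathcal T_l$ so that $V$ is differentiable at $\lambda_0+\varepsilon\tau$. Its slope there is
$$-\kappa-\varepsilon y_1+O(\varepsilon^2),\qquad|y_1-l/N|<1/(3N).$$
For small $\varepsilon$ these $N-1$ slopes are distinct, and all are less than $-1$.

During the first lasso step $V(\lambda)=\lambda_{\max}-\lambda$. The lasso solution is feasible with this norm, and $\theta=x_1$ gives the matching bound in equation (3). This supplies one more slope, so $N_{\rm D}\ge N=q^{r-1}$.

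### E.2. Rank 3

In this subsection put $\kappa=1/(b^Ta_+)=1/(b^Ta_-)$. Then $\theta_0=\kappa\{\mu_0a_++(1-\mu_0)a_-\}$ for some $\mu_0\in(0,1)$. Let $H=\max_{0\le j\le q}H_j$, where $H_j$ is an affine function on $\mathbb R$ with slope $-1+2j/q$. Choose the intercepts so that $H$ has $q$ distinct break points, all in $(0,1)$ and within $\gamma/(4\kappa)$ of $\mu_0$.

For $i=0,\dots,q$, choose a unit vector $a_i$ within $O(\varepsilon)$ of $a_+$ if $i$ is even, and of $a_-$ if $i$ is odd, such that
$$\frac1{b^Ta_i}=\kappa-2\varepsilon i,\qquad\frac{\lambda_0(1-\rho^Ta_i)}{b^Ta_i}=\varepsilon^2i^2 .$$
This is possible by fact (i) and the inverse function theorem. For $j=0,\dots,q$, define $w_j\in\mathbb R^3$ by
$$w_j^Tb=0,\qquad\kappa\beta_0w_j^Ta_+=H_j(1),\qquad\kappa\beta_0w_j^Ta_-=H_j(0),$$
and let $b_j$ be the unit vector in the direction $b+\varepsilon^2w_j$. The design has $2(q+1)+3$ columns.

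Write $u_i=s\pi_i/(b^Ta_i)$, where $s\ge0$ and $\pi$ is a probability vector. Let $\mu$ be the mass of $\pi$ on the even indices. At $\lambda=\lambda_0+\varepsilon\tau$, with $\tau\in[0,q]$, problem (7) becomes
$$\max\ s\Big\{\beta_0-\varepsilon\kappa\tau-\varepsilon^2\sum_i\pi_i(i^2-2\tau i)\Big\}\quad\text{subject to}\quad s\{1+\varepsilon^2H(\mu)/\beta_0+O(\varepsilon^3)\}\le1 .$$
The constraint is tight at any optimum. So $s=1+O(\varepsilon^2)$, and $\pi$ minimizes
$$H(\mu)+\sum_i\pi_i(i^2-2\tau i) \tag{20}$$
to within $O(\varepsilon)$. Also, $\sum_iu_i=\kappa-2\varepsilon\sum_ii\pi_i+O(\varepsilon^2)$.

Let $k<\tau<k+1$, where $0\le k<q$. For given $\mu$, expression (20) is minimized only by placing all the mass on $k$ and $k+1$. It then equals $H(\mu)\pm(2k+1-2\tau)\mu$ plus a term free of $\mu$. As $\tau$ crosses $(k,k+1)$, the coefficient of $\mu$ covers $(-1,1)$. Each break point of $H$ is therefore the unique minimizer on a subinterval.

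This gives $q^2$ compact intervals of $\tau$ of positive length, each with a unique minimizer $\pi$, and the $q^2$ means $\sum_ii\pi_i$ are distinct. On each interval $\theta(u)$ converges uniformly to $\kappa\{\mu a_++(1-\mu)a_-\}$, which is within $\gamma/2$ of $\theta_0$. For small $\varepsilon$, lemma 1 gives $N_{\rm L}=3$ and, as in Section E.1, $q^2$ distinct slopes of $V$. ∎

## Appendix F: Proof of theorem 3

Take $q=\lfloor(p-5)/(2r-4)\rfloor-1$. Since $(p-5)/(2r-4)\ge p/(2r)\ge4$, we have $q\ge p/(4r)\ge2$. Start with the design of Section E.1 in $\mathbb R^{r-1}$, for which $N=q^{r-2}$.

Put $R=N-1$ and $\lambda_l=\lambda_0+\varepsilon\tau_l$, with $\tau_l\in\mathcal T_l$. Fix $\varepsilon$ so small that the conclusions of Section E.1 hold, that $\lambda_R\ge(1-\Delta)\lambda_1$, and that the errors in $a_i$, $b_j$ and $\theta(u)$ in lemma 3 are less than $\gamma/4$. Since $\xi$ vanishes on one of $I_+$ and $I_-$, inequalities (9) show that every solution of problem (7) at $\lambda_l$ satisfies
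$$(-1)^l\sum_i\xi_iu_i>0. \tag{21}$$

Let $e$ be a unit vector orthogonal to $\mathbb R^{r-1}$. Replace each $b_j$ by the two columns $b_j^\pm$, and each $a_i$ by $a_i'$, where
$$b_j^\pm=b_j\cos\alpha\pm e\sin\alpha,\qquad a_i'=\frac{a_i+\nu\xi_ie}{(1+\nu^2\xi_i^2)^{1/2}}$$
and $\nu\ge0$ is a new small parameter. The design has rank $r$ and at most $2(r-2)(q+1)+5\le p$ columns. Pad it by repetition as before.

At $\nu=0$, the solutions of the new problem (7) are the old solutions divided by $\cos\alpha$. They satisfy inequality (21). By condition (10), the distances from the new columns to their sites, and from $\theta(u)$ to $\theta_0$, are all strictly less than $\gamma$.

The constraint matrix of problem (7) has positive entries that are continuous in $\nu$. Its feasible set is therefore compact and varies continuously, and limits of solutions as $\nu\to0$ are solutions at $\nu=0$. For small $\nu>0$, lemma 1 thus applies at every $\lambda_l$, so $N_{\rm L}=3$. Moreover,
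$$e^T\theta(u)=\nu\Big\{\sum_i\xi_iu_i+O(\nu^2)\Big\}$$
has sign $(-1)^l$.

Of the two columns $b_j^\pm$, only the one with sign $(-1)^l$ can then have inner product 1 with $\theta(u)$. By lemma 1(b), every Dantzig selector solution at $\lambda_l$ is non-negative and supported on such columns. Hence
$$(-1)^le^TX\hat\beta_{\rm D}(\lambda_l)=\|\hat\beta_{\rm D}(\lambda_l)\|_1\sin\alpha\ge\tfrac12\beta_0\sin\alpha .$$
Since $\|Y\|_2=1$, the theorem holds with $c=\frac12\beta_0\sin\alpha$. ∎
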